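\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{mathpazo,amsmath,amsthm,tikz}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Ironing With a Running Infimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short proof of Tokarski's theorem on screening problems with bounded, quasi-concave virtual values and a piecewise monotonic relaxed solution: if an optimal allocation rule exists, some truncation of the relaxed solution is optimal. One formula, a running infimum, supplies all the truncation levels at once. When allocations range over a compact interval and virtual values are also continuous and concave, I deduce that his algorithm is correct without using Helly's selection theorem.
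\end{abstract}

\section{Introduction}

This note concerns the maximization of an integral of virtual values over non-decreasing allocation rules, the problem to which standard screening models reduce. The usual tools are ironing \citep{myerson,toikka} and optimal control \citep{gl}. \citet{tokarski} works instead with the relaxed solution, which gives each type the allocation that is best for the planner when monotonicity is ignored. He assumes that this solution is piecewise monotonic and that virtual values are bounded and quasi-concave. His main theorem states that if an optimum exists, one is obtained by truncating the relaxed solution at finitely many levels. \citet{augias} also goes beyond concavity, but under a condition stronger than quasi-concavity, and neither theorem contains the other.

Tokarski's proof, the only one I know of, improves a given rule one interval at a time. It rests on three lemmas. The first says that moving toward the relaxed solution never hurts. The second flattens the rule where the relaxed solution falls, using three cases, a crossing point and one-sided limits. The third gives a different modification where the relaxed solution rises. These local changes are then combined. He credits \citet{sandmann} with observations similar to the last two lemmas.

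I keep the idea of the first lemma and replace the rest with a formula. Take the pointwise maximum of the given rule and the relaxed solution, and let each truncation level be the infimum of this maximum from the corresponding breakpoint onward. The levels are then automatically ordered, and a direct comparison shows that the truncation is a weak improvement. There is no crossing point to locate, no one-sided limit to take, and no intermediate rule to keep feasible. Running infima are a standard device in monotone approximation \citep[e.g.,][]{ubhaya}; the contribution here is to see that this one proves the theorem.

I then turn to Tokarski's algorithm for continuous, concave virtual values on an interval of allocations. There the gain is smaller: I use his induction and his exchange argument, but do not need to know in advance that an optimum exists. Both proofs are given in full.

\section{Problem}\label{sec:problem}

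Let $\mathcal X\subset\mathbb R$ be a non-empty compact set of allocations, possibly discrete, and let $h=\max\mathcal X$. A rule $x:[0,1]\to\mathcal X$ is \emph{feasible} if it is non-decreasing. The planner's problem is to maximize
\[
F[x]=\int_0^1 J(x(\theta),\theta)\,d\theta
\]
over feasible rules, where $J:\mathcal X\times[0,1]\to\mathbb R$ is the virtual value. As the problem presupposes, the integrand is measurable for every feasible $x$. The two standing assumptions are those of \citet{tokarski}.

\begin{assumption}\label{ass:qc}
$J$ is bounded and quasi-concave in the allocation: for every $\theta$ and all $a\le b\le c$ in $\mathcal X$, we have $J(b,\theta)\ge\min\{J(a,\theta),J(c,\theta)\}$.
\end{assumption}

\begin{assumption}\label{ass:pm}
There is a rule $x_R:[0,1]\to\mathcal X$, the relaxed solution, such that $x_R(\theta)$ maximizes $J(\cdot,\theta)$ for every $\theta$, and there are points $0=i_1<\dots<i_{N+1}=1$ such that $x_R$ is monotonic on each $I_n=[i_n,i_{n+1})$.
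\end{assumption}

Call $I_n$ \emph{rising} if $x_R$ is non-decreasing on it and \emph{falling} if $x_R$ is non-increasing on it. If $x_R$ is constant on $I_n$, fix either label. Tokarski takes the $i_n$ to be $0$, $1$ and the points where $x_R$ changes monotonicity, but any partition as in Assumption~\ref{ass:pm} will do.

\section{Structure of the solution}\label{sec:structure}

Let $V=\{v\in\mathcal X^N: v_1\le\dots\le v_N\}$. For $v\in V$, set $v_{N+1}=h$ and define the \emph{truncation} $x_v^*$ by $x^*_v(1)=h$ and
\[
x_v^*(\theta)=
\begin{cases}
\min\{v_{n+1},\max\{v_n,x_R(\theta)\}\} & \text{if $\theta\in I_n$ and $I_n$ is rising},\\
v_n & \text{if $\theta\in I_n$ and $I_n$ is falling}.
\end{cases}
\]
Every truncation is feasible, since on each $I_n$ it is non-decreasing with values in $\mathcal X\cap[v_n,v_{n+1}]$. The following result is Theorem 1 of \citet{tokarski}, stated together with the improvement property behind it.

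\begin{theorem}\label{th:structure}
Under Assumptions \ref{ass:qc} and \ref{ass:pm}, for every feasible $x$ there is a $v\in V$ with $F[x_v^*]\ge F[x]$. Hence, whenever the planner's maximum is attained, so is
\begin{equation}\label{eq:finite}
\max_{v\in V}F[x_v^*],\tag{I}
\end{equation}
and $x_v^*$ solves the planner's problem for every maximizer $v$ of \eqref{eq:finite}.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:structure}]
Given a feasible $x$, put
\begin{equation}\label{eq:v}
v_n=\inf_{i_n\le t<1}\ \max\{x(t),x_R(t)\},\qquad n=1,\dots,N.
\end{equation}
Then $v\in V$, because $\mathcal X$ is compact and the infima are taken over shrinking sets.

Fix $\theta\in I_n$, and let $m$ be the smaller and $M$ the larger of $x(\theta)$ and $x_R(\theta)$. I claim that $m\le x_v^*(\theta)\le M$. Taking $t=\theta$ in \eqref{eq:v} gives $v_n\le M$, so $x_v^*(\theta)\le\max\{v_n,x_R(\theta)\}\le M$. For the lower bound, note that $x(t)\ge m$ for all $t\ge\theta$.
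\begin{itemize}
\item If $I_n$ is rising, this gives $v_{n+1}\ge m$ (trivially so when $n=N$). Hence $x_v^*(\theta)\ge\min\{v_{n+1},x_R(\theta)\}\ge m$.
\item If $I_n$ is falling, we also have $x_R(t)\ge m$ for $i_n\le t\le\theta$. Hence $x_v^*(\theta)=v_n\ge m$.
\end{itemize}
So $x_v^*(\theta)$ lies between $x(\theta)$ and $x_R(\theta)$, and quasi-concavity yields
\[
J(x_v^*(\theta),\theta)\ \ge\ \min\{J(x(\theta),\theta),J(x_R(\theta),\theta)\}\ =\ J(x(\theta),\theta).
\]
Integrating gives $F[x_v^*]\ge F[x]$. The second assertion follows by taking $x$ optimal, since every truncation is feasible.
\end{proof}

Figure \ref{fig:band} shows where \eqref{eq:v} comes from. The aim is to fit a truncation into the band between $x$ and $x_R$. A truncation is at least $v_n$ from $i_n$ onward, so $v_n$ cannot exceed the upper edge of the band anywhere on $[i_n,1)$. Formula \eqref{eq:v} picks the highest levels that this allows.

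\begin{figure}[ht]
\centering
\begin{tikzpicture}[font=\footnotesize,xscale=1.1,yscale=0.85]
\fill[gray!15] (0,0.4)--(3,4)--(6,1)--(9,4.6)--(9,4)--(0,1)--cycle;
\draw[->,thick] (0,0)--(9.6,0) node[right] {$\theta$};
\draw[->,thick] (0,0)--(0,5);
\draw[dotted] (3,0)--(3,4) (6,0)--(6,3) (9,0)--(9,4.6);
\node[below] at (0,0) {$i_1$};
\node[below] at (3,0) {$i_2$};
\node[below] at (6,0) {$i_3$};
\node[below] at (9,0) {$i_4$};
\draw[blue,thick] (0,0.4)--(3,4)--(6,1)--(9,4.6);
\draw[teal,thick] (0,1)--(9,4);
\draw[red,ultra thick] (0,1)--(0.5,1)--(1.75,2.5)--(6,2.5);
\draw[red,ultra thick] (6,3)--(7.667,3)--(9,4.6);
\node[blue,above] at (3,4) {$x_R$};
\node[teal,right] at (9,4) {$x$};
\node[red,above] at (2.6,2.5) {$x_v^*$};
\node[circle,fill,inner sep=1.6pt,label=left:$v_1$] at (0,1) {};
\node[circle,fill,inner sep=1.6pt,label=above:$v_2$] at (4.5,2.5) {};
\node[circle,fill,inner sep=1.6pt,label=above:$v_3$] at (6,3) {};
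\end{tikzpicture}
\caption{Each $v_n$ is the lowest height of the band's upper edge from $i_n$ onward.}
\label{fig:band}
\end{figure}

The values of $x_R$ at the breakpoints play no essential role. If $x_R$ is monotonic only on the open intervals $(i_n,i_{n+1})$, set $x_v^*(i_n)=v_n$ and take the infimum in \eqref{eq:v} over $i_n<t<1$. The same inequalities then hold at every $\theta$ other than the finitely many breakpoints, which do not affect $F$.

\section{Solution algorithm}\label{sec:algorithm}

Tokarski's algorithm finds an optimum through $N$ one-dimensional maximizations. It requires one more assumption.

\begin{assumption}\label{ass:concave}
$\mathcal X=[l,h]$, and each $J(\cdot,\theta)$ is continuous and concave.
\end{assumption}

Write $F_n[x]=\int_0^{i_n}J(x(\theta),\theta)\,d\theta$. Given $r:[0,i_n)\to[l,h]$ and a level $k\in[l,h]$, define a rule on the longer interval $[0,i_{n+1})$ by
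\[
T[r,k,n](\theta)=
\begin{cases}
\min\{k,r(\theta)\} & \text{if $\theta<i_n$},\\
\max\{k,x_R(\theta)\} & \text{if $\theta\in I_n$ and $I_n$ is rising},\\
k & \text{if $\theta\in I_n$ and $I_n$ is falling}.
\end{cases}
\]
This rule is non-decreasing whenever $r$ is. (In the open-interval variant above, give it the value $k$ at $i_n$.)

\begin{algo}\label{alg}
Let $r_1$ be the empty rule on $[0,i_1)=\emptyset$. For $n=1,\dots,N$, choose any $k_n$ that maximizes $F_{n+1}\bigl[T[r_n,k,n]\bigr]$ over $k\in[l,h]$, and set $r_{n+1}=T[r_n,k_n,n]$. Return $r_{N+1}$, extended by the value $h$ at $\theta=1$.\footnote{Tokarski's transformation also stores the value $h$ at $i_{n+1}$. The two versions solve the same maximizations and agree away from the breakpoints. The stored value can, however, survive and break monotonicity at a breakpoint. For $\mathcal X=[0,1]$ and $J(x,\theta)=-(x-|\theta-1/2|)^2$, his version read literally returns $1$ at $\theta=1/2$ and less than $1/2$ on $(1/2,1)$. The version here is the one his induction step works with.}
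\end{algo}

Each $k_n$ exists, since the maximand is continuous in $k$ by bounded convergence. The next result is Theorem 2 of \citet{tokarski}. The comparison rule $y$ in the proof comes from his Proposition 1.

\begin{theorem}\label{th:algorithm}
Under Assumptions \ref{ass:qc}--\ref{ass:concave}, Algorithm \ref{alg} returns an optimal feasible rule.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:algorithm}]
Every $r_n$ is non-decreasing. I show by induction that $r_n$ maximizes $F_n$ among non-decreasing rules $[0,i_n)\to[l,h]$. For $n=1$ there is nothing to prove. Suppose the claim holds for $r=r_n$, and let $x:[0,i_{n+1})\to[l,h]$ be non-decreasing. By the choice of $k_n$, it suffices to find one $k$ with $F_{n+1}\bigl[T[r,k,n]\bigr]\ge F_{n+1}[x]$.

By Theorem \ref{th:structure}, with the type interval ending at $i_{n+1}$ instead of $1$, we may assume that $x$ is a truncation with levels $v_1\le\dots\le v_n$ and $v_{n+1}=h$. Take $k=v_n$. Then $x=T[r,k,n]$ on $I_n$, so it remains to compare $x$ with $z=\min\{k,r\}$ on $[0,i_n)$.

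On that interval $x\le k$, so $z$ lies pointwise between $x$ and $r$. Its mirror image
\[
y=x+r-z=x+\max\{r-k,0\}
\]
also lies between $x$ and $r$, and it is non-decreasing. Thus $F_n[y]\le F_n[r]$ by the induction hypothesis. At each type, $z=\lambda x+(1-\lambda)r$ and $y=(1-\lambda)x+\lambda r$ for some $\lambda\in[0,1]$. Adding the two concavity inequalities and integrating gives
\[
F_n[z]+F_n[y]\ \ge\ F_n[x]+F_n[r].
\]
Therefore $F_n[z]\ge F_n[x]$, which completes the induction. The case $n=N+1$ is the theorem.
\end{proof}

\end{document}
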